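# THE COMPLEXITY OF STOPPING A SEQUENTIAL SEARCH

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A sequential search calls for two decisions: where to look, and when to give up. In the simplest model a greedy rule settles the first. This paper concerns the second, in the following setting of Chew [3].

An object lies in box $i$ with probability $p_i$, $i=1,\dots,R$. With probability $q=1-\sum_i p_i\ge 0$ it lies somewhere that cannot be searched. Each inspection costs 1. Inspections of the correct box $i$ miss the object independently, with probability $\alpha_i\in(0,1)$. A searcher who gives up pays a penalty $c>0$. We put $c_0=1/\min_i(1-\alpha_i)$.

Arrange the detection probabilities $p_i\alpha_i^k(1-\alpha_i)$, $k\ge0$, in a sequence $a_1\ge a_2\ge\cdots$. Let $\delta^*$ be Blackwell's procedure (see [11]), which makes the corresponding inspections in this order. Its first $n$ inspections fail with probability $x_n=1-a_1-\cdots-a_n$. If it is stopped after $s$ inspections, its risk is

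$$F(s)=\sum_{n<s}x_n+cx_s,\qquad\text{so that}\qquad F(s)-F(s-1)=x_{s-1}-ca_s. \tag{1.1}$$

The risk of never stopping is $F(\infty)=\lim F(s)$. Chew proved that $\delta^*$ minimizes the failure probability for every $n$ at once. Hence the Bayes risk is $B(p)=\inf_sF(s)$, and only a best stopping index $s^*$ remains to be found. Equivalently, one seeks the Bayes stopping region $S_B=\{p:q>0,\ B(p)=c\}$.

We write $\bar S_B$ for the same region with $q=0$ allowed. It is closed and convex, since the risk of each truncated procedure is affine in $p$. For a probability vector $\pi$,

$$F_{(1-q)\pi}(s)=(1-q)F_\pi(s)+q(s+c), \tag{1.2}$$

which shows that $\bar S_B$ is the closure of $S_B$.

For $c\ge c_0$, Chew enclosed $S_B$ between two regions, each given by $R$ linear inequalities. For $c\ge c_0^2(R-1)+c_0$ he bounded the excess risk of the one-step stopping rule by $Rq/[2c_0(c_0-1)]$. Ross [12] obtained structural results for unequal costs and rewards, and Chew [4] showed that looking $R$ stages ahead is optimal under a restriction on the penalty. We know of no earlier determination of $S_B$, or of its complexity, for general $c$.

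Our main result is that $S_B$ has no tractable description in general. Section 2 shows how to prescribe the oscillations of $F$. Section 3 deduces that the polar of the cut polytope is an affine section of $\bar S_B$ for suitable $\alpha_i$ and $c$. For rational data written in binary we obtain the following.

- Deciding whether $p\in S_B$, that is, whether it is optimal to make no inspection at all, is coNP-hard.
- When $q=0$, deciding whether it is ever optimal to give up is NP-hard, even if every $\alpha_i\le\frac12$.
- For infinitely many $R$ there are $\alpha_i$ and $c$ for which every linear description of $\bar S_B$, with auxiliary variables allowed, has at least $2^{R^{1/5}}$ inequalities. A similar bound holds for semidefinite descriptions. These bounds use no unproved hypothesis.

Search is already known to be hard when there are switching costs [15] or constraints on the path [14]. There the difficulty lies in choosing where to look. Here the order is known and all costs are equal.

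Section 4 gives the matching positive result. For all rational data, a stopping index with excess risk at most $\varepsilon$ can be found in time polynomial in the length of the data, $\log(1/\varepsilon)$, and $\min\{1/\varepsilon,1/q,c_0\}$. The last quantity cannot be omitted unless $\mathrm P=\mathrm{NP}$. Thus the hardness concerns exact or very accurate solutions, and any fixed additive accuracy is attainable with no restriction on $c$.

Section 5 treats overlook probabilities for which the numbers $1/\log\alpha_i$ are rationally independent, as almost all are. If $q=0$ and all $p_i>0$, it is then optimal never to give up exactly when $c$ is at least the value of the associated search game, whatever the prior. Moreover, $\bar S_B$ is a polytope for all but finitely many $c$.

**2. Risk functions of prescribed form.** We begin with a search in which stopping is equally good at the end of every round of inspections. A small perturbation will then break these ties in a prescribed way.

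Fix positive integers $m_1,\dots,m_J$ and a rational $\gamma\in(0,1)$. Put $L=2J$ and $\rho=1-(1-\gamma)/L$, so that $\rho^L>\gamma$ by Bernoulli's inequality. Define

$$a^0_{Lt+j}=\kappa\gamma^t\rho^{\,j-1},\qquad t\ge0,\quad 1\le j\le L,$$

where $\kappa$ makes the sum equal to 1. Let $x_n^0=\sum_{k>n}a_k^0$, and take

$$c=\sum_{n\ge0}x_n^0=\frac1{1-\gamma}\sum_{n<L}x_n^0 .$$

We have $a^0_{n+1}\le\rho a_n^0$, with strict inequality when $L$ divides $n$. Therefore $x^0_{n-1}<a_n^0/(1-\rho)$, and summing over $n$ gives $c(1-\rho)<1$.

Let $F^0$ be defined from this sequence by (1.1). Since $F^0(s)-c=cx_s^0-\sum_{n\ge s}x_n^0$ and $x^0_{n+L}=\gamma x_n^0$,

$$F^0(s+L)-c=\gamma\,(F^0(s)-c). \tag{2.1}$$

In particular $F^0(Lt)=c$ for every $t$. For $0<j<L$,

$$F^0(j+1)-2F^0(j)+F^0(j-1)=a_j^0\,[c(1-\rho)-1]<0 .$$

Hence $\Gamma=\min_{0<j<L}F^0(j)-c$ is positive. Put

$$\Delta=(1-\rho)a_L^0,\qquad \eta=\min\Big\{\frac\Delta5,\ \frac{\Gamma}{3(J+c)}\Big\}.$$

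Now let $f_r:\mathbb Z\to[-1,1]$ have period $m_r$, for $r=1,\dots,J$. Write $f=\sum_rf_r$ and

$$d_r(t)=\eta\,[\gamma f_r(t+1)-f_r(t)],$$

so that $|d_r(t)|\le2\eta$. The perturbed sequence is

$$a_{Lt+2r-1}=\gamma^t[a^0_{2r-1}-d_r(t)],\qquad a_{Lt+2r}=\gamma^t[a^0_{2r}+d_r(t)]. \tag{2.2}$$

Its sum is still 1. For $Lt<n\le L(t+1)$ we have $a_n^0-a_{n+1}^0\ge\gamma^t\Delta$, and each of these two terms changes by at most $2\eta\gamma^t$. Thus $(a_n)$ decreases strictly to zero.

This sequence comes from an actual search. Indeed, for $j\in\{2r-1,2r\}$,

$$a_{L(t+m_r)+j}=\gamma^{m_r}a_{Lt+j}.$$

For each such $j$ and each $t=0,\dots,m_r-1$, introduce a box with

$$\alpha=\gamma^{m_r},\qquad p=a_{Lt+j}/(1-\gamma^{m_r}). \tag{2.3}$$

The detection probabilities of these $2\sum_rm_r$ boxes are exactly the $a_n$, and $q=0$. The prior is an affine function of $(f_1,\dots,f_J)$. It determines these functions, because $\eta f_r(t)=-\sum_{k\ge0}\gamma^kd_r(t+k)$.

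By (2.2), $x_n=x_n^0$ for even $n$, while

$$x_{Lt+2r-1}=x^0_{Lt+2r-1}+\gamma^td_r(t).$$

At $s=Lt$ the perturbations in (1.1) therefore telescope:

$$F(Lt)=c+\sum_{k<t}\sum_r\gamma^kd_r(k)=c+\eta\,[\gamma^tf(t)-f(0)]. \tag{2.4}$$

Within a round, (2.1) gives

$$F(Lt+j)-F(Lt)\ge\gamma^t[\Gamma-2\eta(J+c)]>0,\qquad 0<j<L. \tag{2.5}$$

We have proved the following.

THEOREM 2.1. *Let $m_1,\dots,m_J$ be positive integers, let $\gamma\in(0,1)$ be rational, and put $R=2\sum_r m_r$. There are $\alpha_1,\dots,\alpha_R\le\gamma$, numbers $c,\eta>0$, and an injective affine map with the following property. It sends each family of $m_r$-periodic functions $f_r:\mathbb Z\to[-1,1]$ to a prior with $q=0$ whose risk function satisfies (2.4) and (2.5). These data are rational and can be computed in time polynomial in $R$ and the length of $\gamma$.*

**3. Intractability of the Bayes stopping region.** For $u=(u_{jk})_{1\le j<k\le n}$ and $z\in\{-1,1\}^n$, put

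$$\varphi_u(z)=1+\sum_{j<k}u_{jk}z_jz_k,\qquad P_n=\{u:\varphi_u(z)\ge0\text{ for all }z\}.$$

Then $-P_n$ is the polar of the cut polytope, the convex hull of the vectors $(z_jz_k)_{j<k}$.

A *linear description of size $N$* of a convex set represents it as an affine image of a polyhedron defined by $N$ inequalities and any number of equations. A *semidefinite description of size $N$* represents it as an affine image of an affine section of the cone of $N\times N$ positive semidefinite matrices.

We use two known facts. First, for a polytope the least sizes are the nonnegative rank and the positive semidefinite rank of its slack matrix [16], [9]. Polarity transposes this matrix, so it preserves both sizes. Second, for the cut polytope these sizes are $2^{\Omega(n)}$ by [7] and $2^{n^{\Omega(1)}}$ by [10].

THEOREM 3.1. *For each $n\ge2$ there is a search problem with $R=O(n^4\log^2n)$ boxes and all $\alpha_i\le\frac12$ in which an affine section of $\bar S_B$ is affinely isomorphic to $P_n$. For large $n$, every linear description of this $\bar S_B$ has size at least $2^{R^{1/5}}$, and every semidefinite description has size at least $2^{R^\theta}$, where $\theta>0$ is an absolute constant.*

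The proof encodes sign vectors by residues modulo primes. This device goes back to Stockmeyer and Meyer [13], and Blondel and Portier [1] applied it to linear recurrences.

PROOF. Let $\ell_1,\dots,\ell_n$ be the first $n$ odd primes, and let $M=2\ell_1\cdots\ell_n$. Put $z_j(t)=1$ if $\ell_j$ divides $t$, and $z_j(t)=-1$ otherwise. Let $\chi$ be the indicator of the odd integers. By the Chinese remainder theorem, every sign vector equals $z(t)$ for some odd $t$ with $0<t<M$.

For $u$ with all $|u_{jk}|\le2$, apply Theorem 2.1, with $\gamma=\frac12$, to the functions

$$\tfrac12\chi(t)\qquad\text{and}\qquad\tfrac12\chi(t)\,u_{jk}z_j(t)z_k(t),\quad j<k. \tag{3.1}$$

They have periods $2$ and $2\ell_j\ell_k$. Since $\ell_n=O(n\log n)$, the number of boxes is as stated. Their sum is $f(t)=\frac12\chi(t)\varphi_u(z(t))$, and $f(0)=0$. If $p(u)$ denotes the resulting prior, (2.4) becomes

$$F(Lt)-c=\tfrac12\eta\gamma^t\chi(t)\,\varphi_u(z(t)). \tag{3.2}$$

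Together with (2.5), this shows that $p(u)\in\bar S_B$ if and only if $u\in P_n$.

Extend $p(u)$ affinely to all $u$. If $u\in P_n$, averaging $\varphi_u(z)(1\pm z_jz_k)$ over $z$ gives $|u_{jk}|\le1$. The convex set $\{u:p(u)\in\bar S_B\}$ therefore contains the origin but no point with $\max|u_{jk}|=2$. So it has no point outside the cube already considered, and it equals $P_n$.

Adding equations to a description of $\bar S_B$ now gives a description of $P_n$ of the same size. The lower bounds follow from the facts quoted above. ∎

THEOREM 3.2. *Let the $p_i$, $\alpha_i$ and $c$ be rational and written in binary.*

(i) *Deciding whether $p\in S_B$ is coNP-hard. It remains so if the input includes a rational $\varepsilon>0$ and it is promised that either $B(p)=c$ or $B(p)\le c-\varepsilon$.*

(ii) *For $q=0$ and all $\alpha_i\le\frac12$, deciding whether $p\in\bar S_B$ is coNP-hard, and deciding whether some truncated procedure is Bayes is NP-hard.*

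(iii) *Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $s$ with $F(s)\le B(p)+\varepsilon$, for all data with $q>0$, in time polynomial in the length of the data and $\log(1/\varepsilon)$.*

PROOF. It is NP-complete to decide whether a graph with $n$ vertices and $\mu$ edges has a cut with at least $\nu$ edges [8]. Call such a cut *large*. Every graph has a cut with at least $\lceil\mu/2\rceil$ edges, so we may assume that $w=2\nu-1-\mu$ satisfies $1\le w\le\mu$. Put $u_{jk}=1/w$ on edges and $u_{jk}=0$ elsewhere. If the cut determined by $z$ has $C(z)$ edges, then

$$\varphi_u(z)=[2\nu-1-2C(z)]/w .$$

This is at most $-1/\mu$ for a large cut, and it is positive for every other cut.

(i) Use the functions (3.1) with $\gamma=1-1/(2M)$. Take the prior $(1-q)p(u)$, where

$$\varepsilon=\frac{\eta}{16\mu},\qquad q=\frac{\varepsilon}{LM}<\frac12 .$$

Since $\log M=O(n\log n)$, the construction takes polynomial time.

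If there is no large cut, then $p(u)\in\bar S_B$, and (1.2) gives $(1-q)p(u)\in S_B$. If there is one, it is $z(t)$ for an odd $t<M$, and $\gamma^t\ge\frac12$. By (1.2) and (3.2), stopping at $Lt$ then has risk at most

$$c-(1-q)\frac{\eta}{4\mu}+qLM\le c-\varepsilon .$$

(ii) The first assertion follows from (3.2) and (2.5) with $\gamma=\frac12$. For the second, keep $\gamma=\frac12$ and omit the factor $\chi$ from (3.1). By (2.4),

$$F(Lt)-F(\infty)=\tfrac12\eta\gamma^t\varphi_u(z(t)).$$

If there is no large cut, this and (2.5) give $F(s)>F(\infty)$ for every finite $s$. If there is one, then $F(s)<F(\infty)$ for some $s$. Since $F(s)\to F(\infty)$, the infimum is then attained at a finite index.

(iii) Run such an algorithm on the instance in (i), with tolerance $\varepsilon/2$. If a large cut exists, the output $s$ has risk less than $c$. By (1.2), (2.5) and (3.2), $z(\lfloor s/L\rfloor)$ is then a large cut, and this can be checked directly. ∎

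The two hard cases are the two ways in which enumeration can fail. If $q>0$ and $s\ge1$ minimizes $F$, then (1.1) gives $a_s\ge q/c$, and hence $s\le R[1+c_0\log(c/q)]$. Thus $s^*$ can be found exactly in polynomial time when $q>0$ and $c_0$ is polynomially bounded. By Theorem 3.2, neither condition can be dropped unless $\mathrm P=\mathrm{NP}$.

The hardness carries over to the models of [4] and [12], which contain the instances in (i) and (ii), respectively. A comparable phenomenon occurs in periodic scheduling, where a greedy rule is optimal but testing whether it meets all deadlines is coNP-hard [6].

**4. An approximation for every penalty.** When some $\alpha_i$ is near 1, the index $s^*$ may be exponentially large in the length of the data. A nearly optimal index can nevertheless be found without following the search step by step.

THEOREM 4.1. *For rational data with $q\ge0$ and for $0<\varepsilon<1$, an integer $s$ with $F(s)\le B(p)+\varepsilon$ can be computed in time polynomial in the length of the data, $\log(1/\varepsilon)$, and $\min\{1/\varepsilon,1/q,c_0\}$.*

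We may take $\varepsilon$ to be a power of $\frac12$. We discard boxes with $p_i=0$, and take $s=0$ if none remain. The proof uses two lemmas.

Let $I_n$ be the set of boxes visited in the first $n$ inspections of $\delta^*$, and put

$$Q_n=q+\sum_{i\notin I_n}p_i,\qquad H_n=\sum_{i\in I_n}\frac1{1-\alpha_i},\qquad D_n=Q_n+(H_n-c)a_n .$$

A *stretch* is a maximal interval of positive integers on which $I_n$ is constant. There are at most $R$ stretches. On each, $D_n$ is either nonnegative throughout (if $H_n\ge c$) or nondecreasing (if $H_n<c$).

LEMMA 4.1. *For $1\le n\le n'$,*

$$D_n-Ra_n\le F(n)-F(n-1)\le D_n, \tag{4.1}$$

$$n'-n+1\le R+(1-q)\,(1/a_{n'}-1/a_n). \tag{4.2}$$

PROOF. Just before inspection $n$, let $b_i$ be the next detection probability of box $i$. For $i\in I_n$ the ordering gives $\alpha_ia_n\le b_i\le a_n$. This box contributes $b_i/(1-\alpha_i)$ to $x_{n-1}$, an amount between $a_n/(1-\alpha_i)-a_n$ and $a_n/(1-\alpha_i)$. The other locations contribute $Q_n$. Now (4.1) follows from (1.1).

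If $b$ and $\alpha_ib$ are successive detection probabilities of box $i$, then $b\le p_i(1-\alpha_i)$, so $1/(\alpha_ib)-1/b\ge1/p_i$. Among inspections $n,\dots,n'$, box $i$ therefore receives at most $1+p_i(1/a_{n'}-1/a_n)$. Summing over $i$ gives (4.2). ∎

LEMMA 4.2. *Suppose the detection probabilities of box $i$ are $e^{-h(g_i+km_i)}$, $k\ge0$, where $h>0$ is rational and $g_i,m_i$ are positive integers. Then $I_s$ can be found, and $x_s$, $D_s$ and $F(s)$ can be computed within $\tau$, in time polynomial in the lengths of $h,g_i,m_i,c,s$ and in $\log(1/\tau)$.*

PROOF. Break ties by box number. The inspection $(i,k)$ has position

$$\sum_j\max\Big\{0,\ 1+\Big\lfloor\frac{g_i+km_i-g_j-\mathbf 1_{j>i}}{m_j}\Big\rfloor\Big\}. \tag{4.3}$$

Bisection on $k$ finds how many of the first $s$ inspections go to each box. This gives $I_s$, $a_s$, $x_s$ and $D_s$.

Since $F(s)=\sum_{n\le s}na_n+(s+c)x_s$, it remains to compute $\sum_{n\le s}na_n$. Substitute (4.3) for $n$. For each pair $(i,j)$, discard the initial zero terms and shift $k$. Apart from geometric sums, we are left with at most $R^2$ sums of the form

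$$\sum_{k=1}^nz^ky_k,\qquad y_k=\lfloor(uk+b)/w\rfloor, \tag{4.4}$$

where $0<z<1$, and $u\ge0$ and $0\le b<w$ are integers. We evaluate these by a standard form of Euclid's algorithm.

Let $X$ and $Y$ be the matrices acting on row vectors by

$$(\xi,\zeta,\omega)X=(z\xi,\ z\zeta,\ \omega+z\zeta),\qquad(\xi,\zeta,\omega)Y=(\xi,\ \zeta+\xi,\ \omega).$$

Then (4.4) is the last coordinate of $(1,0,0)W$, where

$$W=W(n,u,b,w;X,Y)=\prod_{k=1}^nY^{y_k-y_{k-1}}X .$$

If $y_n=0$, then $W=X^n$. If $u\ge w$, then

$$W=W(n,\ u\bmod w,\ b,\ w;\ Y^{\lfloor u/w\rfloor}X,\ Y).$$

Otherwise $0<u<w$, and the $l$th factor $Y$ is preceded by $k_l=\lfloor(wl-b-1)/u\rfloor$ factors $X$. Hence

$$W=X^{k_1}Y\;W\big(y_n-1,\ w,\ (w-b-1)\bmod u,\ u;\ Y,X\big)\,X^{\,n-k_{y_n}} .$$

These identities hold for arbitrary matrices, and the pair $(u,w)$ evolves as in Euclid's algorithm. With repeated squaring, polynomially many multiplications suffice.

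A product of $N$ factors $X$ and $Y$ has entries at most $N^2$, and $\log N$ is polynomially bounded for every product formed. Each multiplication thus loses polynomially many bits of accuracy, so polynomial working precision suffices. ∎

PROOF OF THEOREM. We obtain excess risk at most $10\varepsilon$, which is enough after rescaling.

Let $K$ be the least positive integer with $2^K\ge c/\varepsilon$, and put $T=R\lceil c_0\rceil K$. Comparison with inspecting the boxes in rotation gives $x_T-q\le(1-1/c_0)^{T/R}\le\varepsilon/c$. Hence $F(s)\ge F(T)-\varepsilon$ for $s>T$, and restricting to $s\le T$ loses at most $\varepsilon$.

Next put $h=\varepsilon/[2T^2(T+c)]$, and compute integers $g_i,m_i$ with

$$0\le hg_i+\log[p_i(1-\alpha_i)]\le2h,\qquad 0\le hm_i+\log\alpha_i\le2h .$$

The detection probabilities $e^{-h(g_i+km_i)}$ define a new search problem whose unsearchable mass is at least $q$. Those with $k<T$ differ from the original ones by at most $2hT$, so the same holds for $a_1,\dots,a_T$. Since

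$$F(s)=s+c-\sum_{n\le s}(s+c-n)a_n,$$

the risk changes by at most $\varepsilon$ for $s\le T$. We work from now on in the new problem, losing at most a further $2\varepsilon$. The letter $q$ keeps its original value, with which (4.2) remains valid.

Let $\tau=\varepsilon/T$, reduced if necessary to $q/(2c)$ when $q>0$. To test an index $n$, compute $D_n$ within $\tau$ and ask whether the result is below $-\tau$. An affirmative answer implies $D_n<0$, and a negative answer implies $D_n\ge-2\tau$. By bisection with this test, split each stretch within $\{1,\dots,T\}$ into an initial part on which $D_n<0$ and a final part on which $D_n\ge-2\tau$. Either part may be empty. Write the parts as intervals $(u,u']$, and let $\mathcal C$ be the set of their endpoints. It has at most $2R+1$ elements, including $0$ and $T$.

Let $s$ minimize $F$ on $\{0,\dots,T\}$. We describe three lists, each containing $\mathcal C$ and containing an index with risk at most $F(s)+5\varepsilon$. We may suppose that $s\notin\mathcal C$. Let $u$ be the greatest element of $\mathcal C$ below $s$. If $s$ lay in an initial part, (4.1) would give $F(s+1)<F(s)$. Therefore

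$$D_n\ge-2\tau\qquad(u<n\le s). \tag{4.5}$$

(i) The first list is $\{0,\dots,T\}$. Its length is polynomial in $c_0$, the length of the data, and $\log(1/\varepsilon)$.

(ii) Suppose $q>0$. From $F(s)\le F(s-1)$ we get $D_s\le Ra_s$ and $a_s\ge q/c$. By (4.5), $D_{u+1}\ge-q/c\ge-a_{u+1}$. As $u+1$ and $s$ lie in one stretch,

$$Q_s\Big(\frac1{a_s}-\frac1{a_{u+1}}\Big)=\frac{D_s}{a_s}-\frac{D_{u+1}}{a_{u+1}}\le R+1 .$$

Since $Q_s\ge q$, (4.2) gives $s-u\le(R+1)/q$. The second list consists of the $O(R^2/q)$ indices in $\{0,\dots,T\}$ within this distance of $\mathcal C$.

(iii) Put $\sigma=\varepsilon/R$ and $A_n=1-x_n$. Let $\tilde A_n$ be computed within $\sigma$ of $A_n$, with $\tilde A_0=0$. For each $k\ge1$ with $k\sigma\le\tilde A_T$, bisection finds an index $t_k$ with

$$\tilde A_{t_k-1}<k\sigma\le\tilde A_{t_k}.$$

Put $t_0=0$. For $k=\max\{0,\lfloor A_s/\sigma\rfloor-1\}$, the index $t_k$ is defined, $t_k\le s$, and $A_s-A_{t_k}\le3\sigma$. With $t=\max\{u,t_k\}$, (4.1) and (4.5) give

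$$F(t)\le F(s)+2\tau T+R(A_s-A_t)\le F(s)+5\varepsilon .$$

The third list consists of $\mathcal C$ and the $t_k$, and has length $O(R/\varepsilon)$.

Choose the list corresponding to the least of $c_0$, $1/q$ and $1/\varepsilon$. Evaluate $F$ on it within $\varepsilon$, and return the index with the least computed value. This loses at most a further $2\varepsilon$, for a total of $10\varepsilon$. ∎

The proof also shows that the promise problem in Theorem 3.2(i) is coNP-complete. Indeed, if $B(p)\le c-\varepsilon$, then some $s$ of polynomial length has $F(s)\le c-\varepsilon/2$. Rounding and Lemma 4.2 verify in polynomial time that $F(s)<c$. We do not claim that the problem without the promise belongs to coNP.

**5. The critical penalty.** In Section 3 all overlook probabilities were powers of one number, and the decision never to give up depended delicately on the prior. For almost all overlook probabilities it is the same for every positive prior.

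For a probability vector $\pi$, let $V(\pi)=\sum_{n\ge0}x_n$ be the expected duration of $\delta^*$. Each $x_n$ is continuous in $\pi$ and at most $(\max_i\alpha_i)^{\lfloor n/R\rfloor}$, so $V$ is continuous. Put

$$v=\max_\pi V(\pi),\qquad\lambda_i=-\log\alpha_i,\qquad\Lambda=\sum_i1/\lambda_i .$$

The number $v$ is the value of the game in which an opponent hides the object and the searcher must continue until it is found [2], [5]. Let $v_I$ be the same quantity for a nonempty set $I$ of boxes. Call $\alpha$ *nonresonant* if $1/\lambda_1,\dots,1/\lambda_R$ are linearly independent over the rationals.

THEOREM 5.1. *Let $\pi$ be a probability vector with positive coordinates. For $q>0$, let $s^*(q)$ be any Bayes stopping index for the prior $(1-q)\pi$.*

(i) *If $c\ge v$, never stopping is Bayes for $\pi$. If $c>v$, then $s^*(q)=\Lambda\log(1/q)+O(1)$ as $q\to0$.*

(ii) *If $\alpha$ is nonresonant and $c<v$, never stopping is not Bayes for $\pi$, and $s^*(q)$ is bounded as $q\to0$.*

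(iii) *If $\alpha$ is nonresonant and $c$ is none of the numbers $v_I$, then $\bar S_B$ is a polytope.*

It is a familiar observation about the game that a least favorable prior nearly equalizes the detection probabilities. We need the following precise form.

LEMMA 5.1. *If $V(\pi^*)=v$ and $b_i=\pi_i^*(1-\alpha_i)$, then $b_j\ge\alpha_j\max_ib_i$ for every $j$.*

PROOF. Suppose $b_j<\alpha_jb_i$. Transfer a small mass $t>0$ from box $i$ to box $j$, obtaining a prior $\pi'$ with $0<b_j'<\alpha_jb_i'$. Let $\delta$ be Blackwell's procedure for $\pi'$, and let $E_k$ be its expected duration when the object is in box $k$.

Take $U$ uniform on $(0,1)$, and define $K_k$ by $\alpha_k^{K_k+1}<U\le\alpha_k^{K_k}$. Then $K_k$ is distributed as the number of misses in box $k$ before detection. Moreover,

$$b_j'\alpha_j^{K_j}<b_j'U/\alpha_j<b_i'U\le b_i'\alpha_i^{K_i}.$$

So $\delta$ always reaches the successful inspection of $i$ before that of $j$, and $E_j>E_i$. Using $\delta$ under $\pi^*$ gives $V(\pi^*)\le V(\pi')-t(E_j-E_i)<V(\pi')$, a contradiction. ∎

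PROOF OF THEOREM. Let $\pi^{(s)}$ be the posterior after $s$ failures of $\delta^*$ under $\pi$. The rest of $\delta^*$ is Blackwell's procedure for $\pi^{(s)}$, so

$$F_\pi(s)-F_\pi(\infty)=x_s\,[c-V(\pi^{(s)})]. \tag{5.1}$$

(i) The first assertion is immediate from (5.1). The number of detection probabilities exceeding $e^{-t}$ is $\Lambda t+O(1)$. Hence $a_s$, and therefore $x_s$, lies between positive multiples of $e^{-s/\Lambda}$. If $c>v$, so does the right side of (5.1).

Write $s=\Lambda\log(1/q)+y$, with $q\le\frac12$. By (1.2), the risk is a term independent of $s$ plus $q(y+\beta e^{-y/\Lambda})$, where $\beta=\beta(s,q)$ stays between two positive constants. Comparison with an index having $|y|\le1$ shows that $y$ is bounded at every minimizer.

(ii) For large $t$, make all inspections whose detection probabilities exceed $e^{-t}$. The next detection probability of box $j$ is then $e^{-t}\alpha_j^{y_j(t)}$, where $y_j(t)$ is the fractional part of

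$$-\big(t+\log[\pi_j(1-\alpha_j)]\big)/\lambda_j .$$

The posterior is therefore proportional to $\big(\alpha_j^{y_j(t)}/(1-\alpha_j)\big)_j$.

By Kronecker's theorem and nonresonance, these vectors $y(t)$ are dense in $[0,1]^R$. By Lemma 5.1, $\pi^*$ has the same form for some $y\in[0,1]^R$. Thus $\sup_sV(\pi^{(s)})=v>c$, and (5.1) is negative for some $s$. It follows that $F_\pi$ has a finite minimizer $s_0$. By (1.2), $s^*(q)\le s_0$ for every $q>0$.

(iii) We first show that $\sum_nx_n(p)>c$ for every $p\in\bar S_B$. If $q>0$, the sum is infinite. If $q=0$, it equals $V(p)=F(\infty)\ge c$. Suppose equality holds, and let $I$ be the support of $p$. Then $c\le v_I$, so $c<v_I$. Part (ii), applied to the boxes in $I$, gives $B(p)<V(p)=c$, a contradiction.

By compactness, some relatively open set $G=\{p:\sum_{n<s}x_n(p)>c\}$ contains $\bar S_B$. On $G$, every procedure prescribing at least $s$ inspections has risk greater than $c$. Let $P$ be the polytope of priors for which every procedure prescribing at most $s$ inspections has risk at least $c$. Then $\bar S_B=P\cap G$. This set is nonempty, closed, and relatively open in the connected set $P$, so it equals $P$. ∎

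The critical penalty is easy to estimate. Let $H=\sum_i1/(1-\alpha_i)$. The argument for (4.1) gives $x_{n-1}\le Ha_n$ for every $\pi$. It gives $x_{n-1}\ge(H-R)a_n$ when the initial detection probabilities are equal. Summing over $n$ yields $H-R\le v\le H$. For example, with $R=20$ and all $\alpha_i$ close to $0.9$, the critical penalty is between about 180 and 200, whereas the approximation in [3] requires $c$ to be at least about 1910.
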